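\documentclass[conference]{IEEEtran}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\e}{\varepsilon}
\newcommand{\K}{\mathcal{K}}
\newcommand{\nA}[1]{\lVert #1\rVert_A}

\usepackage{cite}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{algorithm}
\usepackage{algpseudocode}

\begin{document}

\title{Constrained Convex Quadratic Optimization on the Simplex:
$\Theta(n\min\{n,1/\e\})$ Matrix Entries With or Without Randomization}
\author{Claude}
\date{Autonomous unpublished manuscript}


\maketitle

\begin{abstract}
We count the entries of a positive semidefinite $n\times n$ matrix $A$ with $|A_{ij}|\le 1$ that must be read to minimize $\frac12\langle x,Ax\rangle$ to accuracy $\e$ over the simplex under known linear constraints. Stochastic Mirror Descent with column sampling was proposed for this problem with a cost of order $n/\e^2$, up to a logarithm. We show that for large $n$ and small $\e$ the worst-case complexity is $\Theta(n\min\{n,1/\e\})$. The lower bound holds for randomized methods, while the method that attains it is deterministic and returns an exactly feasible point. In contrast, deterministic methods that return feasible points need $\Omega(n\min\{n,1/\e^2\})$ entries if they read whole columns or choose the entries non-adaptively.
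\end{abstract}

\section{Introduction}

In a quadratic problem of very large dimension, a single product of the matrix with a dense vector may be too expensive. Bayandina \cite[Remark 3]{Bayandina} considers a convex quadratic on the simplex with linear constraints. She replaces the gradient $Ax$ by one column of $A$, drawn from the distribution $x$, as is done for matrix games \cite{GK}, \cite{NJLS}. For a matrix with bounded entries and a suitable distance generating function, the iteration bound stated there corresponds to reading $O(n\e^{-2}\ln n)$ entries. For matrix games randomization is unavoidable, since deterministic methods must read $\Omega(n^2)$ entries \cite{GK}. Large gaps of this kind also occur in other parts of optimization \cite{Kornowski}.

We determine how far the count in \cite{Bayandina} can be lowered and whether randomization is needed. Throughout, $A$ is positive semidefinite with entries bounded by one, and the constraints are known. We construct a \emph{deterministic} method that reads $O(n/\e)$ entries and returns an exactly feasible $\e$-solution, whatever the number of constraints. We then prove three lower bounds for large $n$ and small $\e$. Every randomized method needs $\Omega(n\min\{n,1/\e\})$ entries. A deterministic method that reads whole columns needs $\Omega(n\min\{n,\e^{-2}\})$ entries, even if it may violate normalized constraints by $\e$. The same bound holds for a non-adaptive deterministic method with feasible output.

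The deterministic results known to us are the following. Without constraints, the Frank--Wolfe method reads $O(1/\e)$ columns \cite{Clarkson}. With $\mathcal M$ constraints a vertex of the feasible set can have $\mathcal M+1$ non-zero components, so the cost becomes $O(n\mathcal M/\e)$ entries, which is no gain when $\mathcal M\ge \e n$. Penalized variants tolerate some infeasibility and take of order $\e^{-2}$ iterations \cite{Yurtsever}. The closest work is that of Bhattacharjee et al. \cite{Universal}, who approximate $A$ within $\e n$ in spectral norm from $O(n/\e^2)$ fixed entries. This solves our problem when all feasible points satisfy $x_i=O(1/n)$. They reach the nearly optimal count $\widetilde O(n/\e)$ only for entries in $\{-1,0,1\}$; for general entries this count was known with randomization \cite{Musco}. We close that gap as well: the deterministic cost of such an approximation is $O(n/\e)$ with adaptivity and $\Omega(n\min\{n,\e^{-2}\})$ without it.

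Our outer loop is standard. It is a restarted stochastic subgradient method \cite{JN}, \cite{HK} on the dual problem, equivalently a conditional gradient method \cite{Bach}, and we claim no novelty for its rate under random sampling. The new part is a deterministic replacement for the sampling. It uses rounding along a tree \cite{Srinivasan}, conditional expectations \cite{Raghavan}, greedy error cancellation as in kernel herding \cite{Herding}, and the merge-and-reduce principle \cite{CM}, which was applied to kernels in \cite{KL}, \cite{Compress}. Those works round or compress one distribution or one stream of points. Here each iteration brings a new dense distribution that depends on the earlier choices, and we can spend only $O(n)$ entries on it.

Section II fixes the model. Section III gives the method and its analysis, and Section IV treats spectral approximation. The lower bounds are proved in Section V. Section VI contains remarks and an application.

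\section{Preliminaries and Problem Statement}

Let $S_n(1)$ be the standard simplex with vertices $e_1,\dots,e_n$, where $n\ge 2$. Let $\mathcal A_n$ be the set of symmetric positive semidefinite $n\times n$ matrices with $|A_{ij}|\le 1$. These are exactly the Gram matrices of vectors $v_1,\dots,v_n$ of Euclidean length at most one. For $A\in\mathcal A_n$ we study the problem
\begin{gather}
f(x)=\tfrac12\langle x,Ax\rangle+\langle b,x\rangle\rightarrow\min_{x\in S_n(1)},\label{pf}\\
\mathrm{s.t.}\quad g(x)=\max_{1\le m\le\mathcal M}\langle c_m,x\rangle\le 0,\label{pg}
\end{gather}
where $\lVert c_m\rVert_\infty\le1$. The feasible set $\K$ is assumed non-empty. We write $x_*$ for a solution and $f_*=f(x_*)$. The upper bounds allow any $b$, and the lower bounds use $b=0$.

A method knows $b$, the vectors $c_m$ and $\e$. It learns about $A$ only by reading entries, and its \emph{cost} is the number of distinct entries read. A \emph{column method} reads only whole columns. A deterministic method is \emph{non-adaptive} if the positions it reads do not depend on $A$.

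We use the notation $(x,y)_A=\langle x,Ay\rangle$ and the seminorm $\nA{x}=(x,x)_A^{1/2}$. Note that $\nA{x}\le1$ on the simplex.

\section{Deterministic Column Selection}

Algorithm \ref{alg} runs in epochs of doubling length. It keeps the products $Ay^t$ and $Az$ up to date by reading one column per iteration. The index of that column is supplied by a procedure \textsc{Select}, which we describe next.

\begin{algorithm}[H]
\caption{Dual Method with Selected Columns}\label{alg}
\begin{algorithmic}[1]
\Procedure{Solve}{$\e,b,\K$}
  \State $z\gets e_1$, \ $T\gets 1/2$
  \Repeat
    \State $T\gets 2T$, \ $y^1\gets z$
    \State restart \textsc{Select} with horizon $T$
    \For{$t=1,\dots,T$}
      \State $x^t\gets\arg\min_{x\in\K}\langle Ay^t+b,x\rangle$
      \State $q^t\gets \frac T2A(z-y^t)$
      \State $i_t\gets\textsc{Select}(x^t,q^t)$
      \State $y^{t+1}\gets y^t+(e_{i_t}-y^t)/(t+T/4)$
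    \EndFor
    \State $z\gets y^{T+1}$
  \Until{$T\ge 5100/\e$}
  \State\Return $\bar x=\frac1T\sum_{t=1}^T x^t$
\EndProcedure
\end{algorithmic}
\end{algorithm}

The procedure rounds a point $x\in S_n(1)$ to a vertex by many small decisions. Each decision tries to cancel earlier errors. Comparing it with the total error would require a dense product with $A$, so the error is divided among accounts with small supports. After padding with zeros we may assume that $n=2^L$. Let $T=2^\tau$ and
$$\beta_l=(1+|l-\tau|)^3,\qquad l=1,\dots,L.$$

\emph{Cells.} Divide $[0,1)$ into consecutive half-open intervals $I_1,\dots,I_n$ of lengths $x_1,\dots,x_n$. For $l=0,\dots,L$, cut $[0,1)$ at all multiples of $2^l/n$ and at all sums $x_1+\dots+x_i$ with $i$ divisible by $2^l$. The non-empty pieces are the \emph{cells of level $l$}.

There are at most $2n/2^l$ such cells. Each cell $J$ has length $|J|\le2^l/n$, and the indices $i$ for which $I_i$ meets $J$ lie in one dyadic block of $2^l$ indices. Passing to level $l-1$ adds at most one cut of each kind inside $J$. Hence $J$ is a union of at most three cells of level $l-1$, its \emph{children}. The only cell of level $L$ is $[0,1)$.

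\emph{Representatives.} A cell of level $0$ lies in one interval $I_i$, and its representative is $i$. The other cells are processed level by level. The representative $r(J)$ is chosen among the representatives of the children $J'$ of $J$, which creates the error
$$\Delta_J=\sum_{J'}|J'|\,e_{r(J')}-|J|\,e_{r(J)}.$$
The procedure returns $i=r([0,1))$. The errors over all cells of levels $1,\dots,L$ telescope:
\begin{equation}\label{tele}
\sum_J\Delta_J=x-e_i.
\end{equation}

\emph{Accounts.} Each level $l\ge1$ has its own accounts. An account is a vector $a\in\mathbb R^n$ that starts at zero and is kept through the $T$ calls. Every cell is assigned to one account of its level.
\begin{itemize}
\item If $l\le\tau$, divide the indices into consecutive blocks of size $\beta_l2^l$, the last possibly shorter. Each block has one account, and a cell is assigned to the block containing its indices.
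\item If $l>\tau$, cells are assigned in order of processing, across calls. A new account is opened whenever the current one has received $\beta_lT$ cells.
\end{itemize}
In both cases level $l$ uses at most $N_l=\lceil 2n/(\beta_l2^l)\rceil$ accounts. Put
$$s_l=\Big(\frac{N_l2^l}{n}\Big)^{1/2},\qquad S=\sum_{l=1}^Ls_l,\qquad w_l=\frac{SN_l}{s_l}.$$

\emph{Decision rule.} In the call $\textsc{Select}(x,q)$, for a cell $J$ of level $l$ with account $a$, choose $r(J)$ to minimize
\begin{equation}\label{rule}
w_l\big(\nA{a+\Delta_J}^2-\nA{a}^2\big)+\langle q,\Delta_J\rangle,
\end{equation}
and then add $\Delta_J$ to $a$.

The first lemma replaces both properties of a random column that the analysis needs, bounded variance and zero bias.

\begin{lemma}\label{lem_select}
Let $x^t\in S_n(1)$ and $q^t\in\mathbb R^n$, $t=1,\dots,T$, be arbitrary; they may depend on the earlier outputs. Let $i_t=\textsc{Select}(x^t,q^t)$ and $\delta^t=x^t-e_{i_t}$. Then
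\begin{equation}\label{select}
\Big\lVert\sum_{t=1}^T\delta^t\Big\rVert_A^2+\sum_{t=1}^T\langle q^t,\delta^t\rangle\le100\,T.
\end{equation}
The $T$ calls read $O(nT)$ entries and take $O(nT\ln^4(2T))$ arithmetic operations.
\end{lemma}
\begin{IEEEproof}
Since $s_l\le(2/\beta_l)^{1/2}+(2^l/n)^{1/2}$,
$$S\le\sqrt2\sum_{j\in\mathbb Z}(1+|j|)^{-3/2}+\sum_{j\ge0}2^{-j/2}<10.$$

Suppose that $r(J)$ were taken from the child $J'$ with probability $|J'|/|J|$. Then $\mathbb E\Delta_J=0$ and $\mathbb E\nA{\Delta_J}^2\le|J|^2$. So the minimum of (\ref{rule}) is at most $w_l|J|^2$. In one call the cells of level $l$ have total length one, and therefore contribute at most $w_l2^l/n=Ss_l$. We sum over all levels and calls and use (\ref{tele}):
$$\sum_a w(a)\nA{a}^2+\sum_{t=1}^T\langle q^t,\delta^t\rangle\le S^2T.$$
Here $a$ runs over the final values of the accounts, and $w(a)=w_l$ for an account of level $l$. We have $\sum_aa=\sum_t\delta^t$ and $\sum_a1/w(a)\le\sum_ls_l/S=1$. The triangle and Cauchy--Schwarz inequalities give $\nA{\sum_aa}^2\le\sum_aw(a)\nA{a}^2$, which proves (\ref{select}).

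It remains to count the work. The cells of all levels are found in $O(n)$ operations per call. To evaluate (\ref{rule}) we need $(a,\Delta_J)_A$ and $\nA{\Delta_J}^2$, where $\Delta_J$ is supported on at most three indices. Level $l$ has at most $2nT/2^l$ cells in total.

For $l\le\tau$, the vectors $a$ and $\Delta_J$ are supported in the same block. All entries needed at this level lie in fixed diagonal blocks of $A$, which contain at most $n\beta_l2^l=nT\beta_l2^{l-\tau}$ entries. A cell takes $O(\beta_l2^l)$ operations, so the level takes $O(nT\beta_l)$.

For $l>\tau$, an account is stored as a list of at most $3\beta_lT$ weighted indices. A cell takes $O(\beta_lT)$ entries and operations, so the level takes $O(nT\beta_l2^{\tau-l})$.

Finally, $\sum_l\beta_l2^{-|l-\tau|}=O(1)$ and $\sum_{l\le\tau}\beta_l\le(1+\tau)^4$.
\end{IEEEproof}

Next consider one epoch of length $T$ that starts at $z$ and ends at $z^+=y^{T+1}$. Define
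\begin{gather*}
\ell_t(u)=(u,x^t)_A+\langle b,x^t\rangle-\tfrac12\nA{u}^2,\\
\underline f=\frac1T\sum_{t=1}^T\ell_t(y^t).
\end{gather*}
The number $\underline f$ can be computed from the stored products. By the choice of $x^t$,
$$\ell_t(y^t)\le(y^t,x_*)_A+\langle b,x_*\rangle-\tfrac12\nA{y^t}^2\le f_*,$$
so $\underline f\le f_*$.

\begin{lemma}\label{lem_epoch}
Let $\gamma=204/T$. For every $u\in\mathbb R^n$,
\begin{equation}\label{epoch}
\frac1T\sum_{t=1}^T\ell_t(u)-\underline f\le\frac14\nA{z-u}^2-\frac58\nA{z^+-u}^2+\gamma.
\end{equation}
\end{lemma}
\begin{IEEEproof}
Let $W_t=t+T/4$. All $y^t$ lie in the simplex, so $\nA{e_{i_t}-y^t}\le2$. Expanding the square and using $e_{i_t}=x^t-\delta^t$, we get
\begin{gather*}
\frac{W_t}2\nA{y^{t+1}-u}^2\le\frac{W_t}2\nA{y^t-u}^2+\frac2{W_t}\\
+(x^t-y^t,y^t-u)_A+(\delta^t,u-y^t)_A.
\end{gather*}
Since $\ell_t$ is quadratic,
$$(x^t-y^t,y^t-u)_A=\ell_t(y^t)-\ell_t(u)-\tfrac12\nA{y^t-u}^2.$$
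We substitute this, sum over $t$, and use $W_t-1=W_{t-1}$ and $\sum_t2/W_t\le2\ln5<4$:
\begin{gather*}
\sum_t\ell_t(u)-T\underline f\le\frac T8\nA{z-u}^2-\frac{5T}8\nA{z^+-u}^2\\
+4+\sum_t(\delta^t,u-y^t)_A.
\end{gather*}
Let $D=\sum_t\delta^t$. By the definition of $q^t$, the last sum equals
\begin{gather*}
(D,u-z)_A+\frac2T\sum_t\langle q^t,\delta^t\rangle\\
\le\frac T8\nA{z-u}^2+\frac2T\Big(\nA{D}^2+\sum_t\langle q^t,\delta^t\rangle\Big).
\end{gather*}
The second term is at most $200$ by (\ref{select}). Dividing by $T$ gives (\ref{epoch}).
\end{IEEEproof}

We can now state the main upper bound.

\begin{theorem}\label{th_main}
Let $A\in\mathcal A_n$ and $0<\e\le1$. Algorithm \ref{alg} is deterministic and returns $\bar x\in\K$ such that
$$\underline f\le f_*\le f(\bar x)\le\underline f+\e,$$
where $\underline f$ belongs to the last epoch. It reads $O(n/\e)$ entries of $A$, minimizes $O(1/\e)$ linear functions over $\K$, and performs $O(n\e^{-1}\ln^4(2/\e))$ other arithmetic operations. All constants are absolute.
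\end{theorem}
\begin{IEEEproof}
The optimality condition $\langle Ax_*+b,x^t-x_*\rangle\ge0$ means that $\ell_t(x_*)\ge f_*$. So the left-hand side of (\ref{epoch}) is non-negative at $u=x_*$, and
$$\nA{z^+-x_*}^2\le\tfrac25\nA{z-x_*}^2+\tfrac85\gamma.$$
In the first epoch $\nA{z-x_*}^2\le4\le16\gamma$. Since $\gamma$ is halved from one epoch to the next, induction gives
$$\nA{z-x_*}^2\le16\gamma,\qquad\nA{z^+-x_*}^2\le8\gamma$$
in every epoch.

In the last epoch take $u=\bar x$, which is feasible by convexity. Then $\frac1T\sum_t\ell_t(\bar x)=f(\bar x)$. Also
$$\tfrac14\nA{z-\bar x}^2\le\tfrac12\nA{z-z^+}^2+\tfrac12\nA{z^+-\bar x}^2.$$
Hence (\ref{epoch}) yields
$$f(\bar x)-\underline f\le\tfrac12\nA{z-z^+}^2+\gamma\le25\gamma=\frac{5100}T\le\e.$$
The epoch lengths sum to $O(1/\e)$. Outside \textsc{Select}, an iteration uses one column, one linear minimization and $O(n)$ operations. Lemma \ref{lem_select} accounts for the rest.
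\end{IEEEproof}

\section{Reading the Matrix in Advance}

Call $\K$ \emph{flat} if $x_i\le3/n$ for all $i$ and all $x\in\K$. On such a set $\lVert x\rVert_2^2\le3/n$. Replacing $A$ by a matrix within $\e n/3$ in spectral norm therefore changes $f$ by at most $\e/2$. One approximation then serves all flat problems, and it can be built before the constraints are known. We show that this also costs $O(n/\e)$ entries.

Let $A$ be the Gram matrix of $v_1,\dots,v_n$, and put $\Sigma(p)=\sum_ip_iv_iv_i^{\top}$ for $p\in S_n(1)$. The next lemma is a one-sided form of the barrier argument of \cite{BSS}; see \cite{CNW} for related dimension-free versions.

\begin{lemma}\label{lem_barrier}
Let $p\in S_n(1)$, $\lambda>1$ and $k\in\mathbb N$. From the principal submatrix of $A$ on the support of $p$ one can deterministically find $p'\in S_n(1)$, supported on at most $k$ of the same indices, such that
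$$(1-1/\lambda)\,\Sigma(p)\preceq\Sigma(p')+(\lambda/k)I.$$
\end{lemma}
\begin{IEEEproof}
Write $\Sigma=\Sigma(p)$ and $\theta=1-1/\lambda$. The matrix $H=\lambda I$ satisfies
\begin{equation}\label{barrier}
H\succ0,\qquad\operatorname{tr}(\Sigma H^{-1})\le1/\lambda.
\end{equation}
We show that whenever (\ref{barrier}) holds, it also holds for $H-\theta\Sigma+v_jv_j^\top$ with some $j$ in the support of $p$.

Let $\mu_r\in[0,1/\lambda]$ be the eigenvalues of $\Sigma H^{-1}$. Then $Z=(H-\theta\Sigma)^{-1}\succ0$, and $\Sigma Z$ has the eigenvalues $\nu_r=\mu_r/(1-\theta\mu_r)$. They satisfy
$$\nu_r-\mu_r\le\theta\nu_r^2,\qquad1+\sum_r\nu_r\le1+\frac1{\lambda-1}=\frac1\theta.$$
So subtracting $\theta\Sigma$ raises the trace in (\ref{barrier}) by at most $\theta\sum_r\nu_r^2$. By the Sherman--Morrison formula, adding $v_jv_j^\top$ then lowers it by
$$\frac{v_j^\top Z\Sigma Zv_j}{1+v_j^\top Zv_j}.$$
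The $p$-averages of the numerator and denominator are $\sum_r\nu_r^2$ and $1+\sum_r\nu_r$. For some $j$ the ratio is therefore at least $\theta\sum_r\nu_r^2$, as required.

After $k$ steps, let $p'$ be the empirical distribution of the chosen indices. Then $\lambda I-k\theta\Sigma+k\Sigma(p')\succ0$. The construction is invariant under isometries, so it needs only the Gram matrix of the support.
\end{IEEEproof}

\begin{theorem}\label{th_spec}
For every $k\in\mathbb N$ there is a deterministic method that reads $O(nk)$ entries of $A\in\mathcal A_n$ and finds a matrix $\hat A\succeq0$ of rank at most $k$ with
$$0\preceq A-\hat A\preceq(10n/k)I.$$
\end{theorem}
\begin{IEEEproof}
Let $p^2$ be the uniform distribution, and put $k_l=kl^4$ for $l\ge2$. If the support of $p^l$ has more than $4k_l$ indices, split it into groups of sizes between $2k_l$ and $4k_l$. Apply Lemma \ref{lem_barrier} to the conditional distribution on each group, with $\lambda=l^2$ and $k_l$ in place of $k$. Keeping the masses of the groups, we obtain $p^{l+1}$ with at most half the support and with
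$$(1-l^{-2})\,\Sigma(p^l)\preceq\Sigma(p^{l+1})+\frac1{kl^2}I.$$
Once the support has at most $4k_l$ indices, apply the lemma to all of it with $\lambda=2$ and the given $k$. Call the result $p'$.

Stage $l$ reads at most $4k_l\cdot n2^{2-l}$ entries, which sums to $O(nk)$. Since $\prod_{l\ge2}(1-l^{-2})=1/2$ and $\sum_{l\ge2}l^{-2}<1$,
$$\Sigma(p^2)\preceq2\Big(2\Sigma(p')+\frac4kI\Big)+\frac2kI=4\Sigma(p')+\frac{10}kI.$$
Let $V=(v_1,\dots,v_n)$, so that $\Sigma(p^2)=VV^\top/n$. Let $P$ be the orthogonal projector onto the span of the $v_i$ with $p'_i>0$. Multiplying by $I-P$ on both sides gives $\lVert(I-P)V\rVert^2\le10n/k$ in spectral norm. Hence $\hat A=V^\top PV$ has the stated properties. It is determined by the columns of $A$ in the support of $p'$, which cost at most $nk$ further entries.
\end{IEEEproof}

\section{Lower Bounds}

Reading the whole matrix costs $n^2$, so Theorem \ref{th_main} gives the upper bound $O(n\min\{n,1/\e\})$. Randomization can improve it only by a constant factor. The proof uses hidden clusters, as do the kernel lower bounds in \cite{FWY}.

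\begin{theorem}\label{th_rand}
Let $n\ge32$, $0<\e\le1/64$, $b=0$ and $\K=S_n(1)$. Suppose that a randomized method returns $\hat x\in S_n(1)$ with $\mathbb Ef(\hat x)-f_*\le\e$ for every $A\in\mathcal A_n$. Then for some $A\in\mathcal A_n$ its expected cost exceeds $nk/64$, where
$$k=\big\lfloor\min\{n/2,\,1/(64\e)\}\big\rfloor.$$
\end{theorem}
\begin{IEEEproof}
Assume that the expected cost never exceeds $nk/64$. Let $v_1,\dots,v_k$ be orthonormal, and draw $v_{k+1},\dots,v_n$ independently and uniformly from them. Let $A$ be the Gram matrix. Independently, draw $j$ uniformly from $\{k+1,\dots,n\}$, and let $A'$ be the Gram matrix after $v_j$ is replaced by $-v_j$. For $A'$ we have $f_*=0$, because two of the vectors are opposite. Projecting onto $v_1+\dots+v_k$ gives
\begin{equation}\label{planted}
\tfrac12\langle x,A'x\rangle\ge\frac{(1-2x_j)^2}{2k},\qquad x\in S_n(1).
\end{equation}

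Run the method on $A$ and on $A'$ with the same random bits. Call an off-diagonal position in row or column $j$ \emph{special}. Let $Q$ be the number of special positions read in the run on $A$, and let $\hat x$ be its output. This run is independent of $j$, so
$$\mathbb EQ\le\frac{2}{n-k}\cdot\frac{nk}{64}\le\frac k{16},\qquad\mathbb E\hat x_j\le\frac1{n-k}\le\frac1{16}.$$
Each of the events $Q>k/4$ and $\hat x_j>1/4$ thus has probability at most $1/4$.

Now fix $j$, the random bits and all vectors except $v_j$. Consider a third run, on the matrix whose special entries are replaced by zeros. It does not depend on $v_j$. Take the first $\lfloor k/4\rfloor$ special positions that it reads, or all of them if there are fewer. With probability at least $3/4$ over $v_j$, both $A$ and $A'$ vanish at these positions. If in addition $Q\le k/4$, all three runs coincide.

So with probability at least $1/4$, the output on $A'$ has $j$th component at most $1/4$. By (\ref{planted}) the expected error on $A'$ is at least $1/(32k)\ge2\e$, a contradiction.
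\end{IEEEproof}

The method of \cite{Bayandina} reads whole columns and allows $g(\hat x)\le\e$. Taking $\eta=\e$ in the next theorem shows that a deterministic method with the same access cannot improve on the order $\min\{n,\e^{-2}\}$ for the number of columns.

\begin{theorem}\label{th_col}
Let $n\ge256$, $0\le\eta\le2^{-8}$ and $b=0$. There is a system (\ref{pg}) with $\mathcal M\le2n$ that has the following property. Suppose that a deterministic column method returns $\hat x\in S_n(1)$ with $g(\hat x)\le\eta$ and $f(\hat x)-f_*\le1/100$ for every $A\in\mathcal A_n$. Then on $A=I$ it reads more than $\frac18\min\{n,2^{-7}\eta^{-2}\}$ columns, where $0^{-2}=\infty$.
\end{theorem}
\begin{IEEEproof}
Let $h$ be the largest power of two not exceeding $\min\{n/2,2^{-8}\eta^{-2}\}$. Then $h\ge128$ and $\eta\sqrt h\le1/16$. Fix two disjoint blocks of $h$ indices and an $h\times h$ Hadamard matrix whose first row is constant. For each block $B$ and each other row $\rho$, impose $\pm\langle\rho,x_B\rangle\le0$. Impose also that the mass outside the two blocks is at most zero. The uniform distribution on either block is feasible.

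Suppose that on $A=I$ the method reads at most $h/2$ columns. Since $g(\hat x)\le\eta$, one block $B$ carries mass at least $(1-\eta)/2$. By Parseval's identity, $\hat x_B$ is within Euclidean distance $\eta$ of the constant vector with the same sum. Let $U\subset B$ consist of the indices whose columns were not read. Then $|U|\ge h/2$, so
$$\sum_{i\in U}\hat x_i\ge\frac{1-\eta}4-\eta\sqrt h\ge\frac{11}{64}.$$
Replace the $U\times U$ block of $I$ by the all-ones matrix. The new matrix lies in $\mathcal A_n$. The columns that were read are unchanged, so the output is again $\hat x$. Now $f(\hat x)\ge\frac12(11/64)^2$, while the other block gives $f_*\le1/(2h)\le1/256$. The difference exceeds $1/100$. Hence more than $h/2$ columns are read, which gives the claim.
\end{IEEEproof}

Adaptivity is needed too, even on the flat sets covered by \cite{Universal}.

\begin{theorem}\label{th_fixed}
Let $n\ge288$, $0<\e\le1/768$, $b=0$, and
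$$h=\lfloor n/4\rfloor,\qquad d=\big\lfloor\min\{h/2,\,(128\e)^{-2}\}\big\rfloor.$$
There is a flat feasible set $\K$ such that every non-adaptive deterministic method returning $\hat x\in\K$ with $f(\hat x)-f_*\le\e$ for all $A\in\mathcal A_n$ reads more than $hd$ entries.
\end{theorem}
\begin{IEEEproof}
Note that $d\ge36$. Fix disjoint index sets $B$ and $B'$ of size $2h$. Define $\K$ by $x_i=1/(4h)$ on $B$, $x_j\le1/(2h)$ on $B'$, and $x_i=0$ elsewhere. On the simplex these conditions have the form (\ref{pg}), and $\K$ is flat. Give half of the indices $j\in B'$ the sign $\sigma_j=1$ and the others $\sigma_j=-1$.

Suppose that at most $hd$ entries are read. For $i\in B$ and $j\in B'$, put $G_{ij}=1$ if position $(i,j)$ or $(j,i)$ is read, and $G_{ij}=0$ otherwise. Call $i\in B$ \emph{light} if $\sum_jG_{ij}\le d$. At least $h$ indices are light. Take orthonormal vectors $u_0$ and $u_j$, $j\in B'$, and set
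\begin{align*}
v_i&=\frac1{\sqrt2}\Big(u_0-\frac1{\sqrt d}\sum_{j\in B'}G_{ij}u_j\Big)&&\text{for light }i,\\
v_j&=\frac{\sigma_j}{\sqrt2}\Big(\frac{u_0}{\sqrt d}+u_j\Big)&&\text{for }j\in B'.
\end{align*}
All other vectors are zero. The lengths are at most one. For light $i$ and $j\in B'$,
$$\langle v_i,v_j\rangle=\frac{\sigma_j(1-G_{ij})}{2\sqrt d}.$$
Let $A_+$ be the Gram matrix, and let $A_-$ be the Gram matrix after the vectors indexed by $B$ are negated. They agree at all positions read, so they lead to the same output $\hat x$.

Put $w=\frac1{4h}\sum_{i\in B}v_i$ and $w'(x)=\sum_{j\in B'}x_jv_j$. On $\K$ the two objectives are $f_\pm(x)=\frac12\lVert w'(x)\pm w\rVert_2^2$. For at least one sign, $f_\pm(\hat x)\ge\frac12\lVert w\rVert_2^2$. For that sign, let $x\in\K$ have $x_j=1/(2h)$ wherever $\sigma_j=\mp1$. Then
$$\tfrac12\lVert w'(x)\rVert_2^2=\frac1{16}\Big(\frac1d+\frac1h\Big)\le\frac3{32d}.$$
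The light indices carry mass at least $1/4$. For each light $i$, the indices $j\in B'$ with $G_{ij}=0$ carry mass at least $1/4$, since $d\le h/2$. Hence $\pm\langle w,w'(x)\rangle\le-1/(32\sqrt d)$, and
$$f_\pm(\hat x)-f_\pm(x)\ge\frac1{32\sqrt d}-\frac3{32d}\ge\frac1{64\sqrt d}\ge2\e.$$
This is a contradiction.
\end{IEEEproof}

By the observation that opens Section IV, the same bound applies to non-adaptive deterministic approximation of $A$ within $\e n/3$ in spectral norm. It holds however the entries are processed.

\section{Remarks}

\textbf{Remark 1}. Replace \textsc{Select} by a random index drawn from $x^t$, as in \cite{Bayandina}. The left-hand side $\Psi$ of (\ref{select}) then has expectation at most $T$, and (\ref{epoch}) holds for all $u$ with $\gamma=(4+2\Psi/T)/T$. Taking expectations in the proof of Theorem \ref{th_main} gives a feasible point with expected error at most $\e$ from $O(1/\e)$ columns. By Theorem \ref{th_col} with $\eta=0$, a deterministic method can need $\Omega(n)$ columns for the same task. Thus randomization matters greatly for column access, but only by a constant factor for entry access.

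\textbf{Remark 2}. For Theorem \ref{th_main} it is enough that $|A_{ij}|\le1$ and that $f$ is convex on the simplex. Symmetrize $A$ and put $\tilde A_{ij}=A_{ij}-A_{i1}-A_{1j}+A_{11}$. The form $A$ is non-negative on vectors with zero sum, so $\tilde A/4\in\mathcal A_n$. On the simplex,
$$\langle x,Ax\rangle=\langle x,\tilde Ax\rangle+2\langle Ae_1,x\rangle-A_{11}.$$
After the first row and column are read, $f/4$ is a problem of the form (\ref{pf}), up to an additive constant.

\textbf{Remark 3}. When linear minimization over $\K$ is cheap, Theorem \ref{th_main} bounds the whole running time. An example is the dual of the support vector machine without offset,
$$\frac1{2\lambda}\langle x,Ax\rangle-\sum_{i=1}^nx_i\rightarrow\min,\qquad0\le x_i\le\frac1n,$$
where $A\in\mathcal A_n$ is the kernel matrix with rows and columns multiplied by the labels. A slack variable and multiplication by $\lambda$ bring it to the form (\ref{pf}), (\ref{pg}). A linear minimization takes $O(n)$ operations. For $\lambda\e\le1$, an $\e$-solution is thus found deterministically with $O(n/(\lambda\e))$ kernel evaluations. The arithmetic cost is larger by a factor $O(\ln^4(2/(\lambda\e)))$.

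\section{Conclusion}

For a positive semidefinite matrix with bounded entries and known linear constraints, the quadratic example of \cite{Bayandina} requires $\Theta(n\min\{n,1/\e\})$ entries when $n\ge32$ and $\e\le1/64$. A deterministic method attains this bound by reading single entries adaptively, and neither feature can be dropped. Our arithmetic bound does not include the linear minimizations over $\K$, and we do not know whether its logarithmic factor is necessary.

\end{document}
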